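\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\title{Almost-Linear Runtime for Matrix Balancing\\ to High Relative Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix balancing asks for the diagonal similarity $DAD^{-1}$ whose rows and columns have matching norms. The known near-linear algorithms, including Osborne's, guarantee a small residual. This does not determine the answer: a scaling with exponentially small residual can be wrong by an exponential factor. We show that the answer itself can be computed in almost-linear time. Given an irreducible matrix with $m$ nonzeros and any $\ell_p$ norm, our deterministic algorithm finds every entry of $D$ and of $DAD^{-1}$ to relative error $\eps$ in $m^{1+o(1)}$ real arithmetic operations, provided that $1/\eps$ and the logarithms of the ratios between nonzero entries are polynomially bounded in $m$. The bound does not depend on the diameter of the sparsity graph or on the condition number of $D$. The main new tool is a shortcut network that lets an interior point method pass through polynomially many scales at an almost-linear total cost. The algorithm relies on a dynamic minimum-ratio cycle data structure and is not meant to be practical.
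\end{abstract}

\section{Introduction}

Since the work of Osborne~\cite{Osb} and of Parlett and Reinsch~\cite{PR}, eigenvalue solvers have begun by replacing their input $A$ with a balanced matrix $M=DAD^{-1}$. Here $D$ is positive and diagonal, and the $i$-th row and column of $M$ have the same $\ell_p$ norm for every $i$. As usual, we take $A$ to be non-negative and irreducible with zero diagonal. For $p<\infty$ the balancing $D^*=\mathrm{diag}(e^{u^*})$ then exists and is unique up to a scalar~\cite{EHRS}. For $p=\infty$ we let $D^*$ be the max-balancing of Schneider and Schneider~\cite{SS}, which is also unique up to a scalar.

Cai, Altschuler and Diakonikolas~\cite{CAD} recently proved that Osborne's cyclic algorithm has a near-linear runtime. Let $m$ be the number of nonzeros of $A$, and let $\kappa=\sum_{ij}A_{ij}/\min_{A_{ij}\ne0}A_{ij}$. For $p=1$, they show that $\cO(m\eps^{-2}\log\kappa)$ operations suffice to reach
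\begin{equation}\label{eq:res}
\|M\mathbf 1-M^\top\mathbf 1\|_1\le\eps\textstyle\sum_{ij}M_{ij}.
\end{equation}
The other near-linear algorithms~\cite{AP,CMTV} also bound a residual of this kind.

A residual can say very little about $D^*$. Take two paths on vertices $0,\dots,\ell$, with forward entries $4$ and backward entries $1$. Join vertex $0$ of each path to vertex $\ell$ of the other by an entry $1$. Set $D_{ii}=2^i$ on the first path and $D_{ii}=2^{i+\ell/2}$ on the second. Every row sum is then within a factor $1+2^{-\ell/2}$ of its column sum. Yet the two joining entries, which are equal in the balanced matrix, differ by a factor $2^\ell$. So even when $\kappa=\cO(n)$, certifying one digit of $D^*$ can take a residual of $2^{-\Omega(n)}$. The distinction matters because the eigenvectors of $M$, and hence its eigenvalue condition numbers, depend on $D$ itself. This leads to the following problem, where $\osc(t)=\max_it_i-\min_it_i$.

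\begin{problem}\label{prob}
Given $A$, $p\in[1,\infty]$ and $\eps\in(0,1)$, find $u\in\R^n$ with $\osc(u-u^*)\le\eps$.
\end{problem}

A solution gives $D^*$ (up to a scalar) and every entry of the balanced matrix to within a factor $e^{\pm\eps}$. Running a high-accuracy solver down to an exponentially small residual costs an extra factor of at least $n$ in its runtime bound, and we know of no published bound below $mn$ for Problem~\ref{prob}. On dense inputs, that is as much as the eigenvalue computation.

\subsection{Contribution}

We remove this factor of $n$. We count operations on real numbers, including $\exp$, $\log$, square roots and rounding.

\begin{theorem}[Main result]\label{thm:main}
Let $A$ be a non-negative irreducible matrix with zero diagonal and $m$ nonzeros, and suppose that $\log\kappa\le m^{\cO(1)}$ and $\eps\ge m^{-\cO(1)}$. There is a deterministic algorithm that solves Problem~\ref{prob} in $m^{1+o(1)}$ operations, uniformly over $p\in[1,\infty]$.
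\end{theorem}

The bound is optimal up to the factor $m^{o(1)}$. The hypothesis on $\kappa$ allows exponentially large and small entries.

\paragraph{Analysis overview.}
For $p=1$, the balanced matrix is the circulation that minimizes an entropy. We track this circulation magnified by $e^\tau$ while a clock $\tau$ runs, and add a logarithmic barrier. The barrier keeps the flows on negligible edges in a polynomial range. Once an edge carries a large polynomial flow, its entry is known accurately and we contract it. The resulting potential can fall by only $\cO(m\log m)$ in total, however long the clock runs. It therefore suffices to charge all work to this fall.

For an edge with bounded flow this is easy, because the work spent on it per unit of time is proportional to the fall it causes. An edge with a large flow $f$, however, needs about $\sqrt f$ updates per unit of time and causes only a constant fall. Scaling up all large flows at once would avoid these updates, but it breaks conservation wherever large flows feed into small ones. Scaling up every flow preserves conservation, but costs $m$ per unit of time.

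The key step is the Shortcut Lemma (Lemma~\ref{lem:short}). We scale up the large flows, and send the resulting surplus back along virtual edges, each standing for a long stretch of heavy edges. Virtual edges are cheap to update, and flow on them can later be returned to real edges. When one is overloaded we discard it and reroute, and its overload pays for the damage.

\subsection{Further Related Work}

\paragraph{Stricter criteria.}
Ostrovsky, Rabani and Yousefi~\cite{ORY} ask that every row norm be within a factor $1+\eps$ of its column norm. They achieve this with a variant of Osborne's algorithm whose runtime is a large polynomial in $n$ and $1/\eps$. Like them, we work down through the scales and contract what is heavy. Their criterion follows from ours, and the example above shows that the converse fails. Max-balancing can be done exactly in $\cO(mn+n^2\log n)$ time~\cite{YTO}, and Orlin and V\'egh~\cite{OV} solve a multiplicative relaxation of it in $\tilde\cO(m\sqrt n/\eps)$ time. Entrywise accuracy for diagonally dominant linear systems is studied in~\cite{FGY}.

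\paragraph{Algorithms from convex optimization.}
The ellipsoid method~\cite{KKS} and second-order methods~\cite{CMTV} reach a small residual with logarithmic dependence on $1/\eps$. The bounds in~\cite{CMTV} scale with either $m^{3/2}$ or $m\cdot\osc(u^*)$. Chen et al.~\cite{CKL22} minimize entropy-regularized flow costs in almost-linear time, to quasi-polynomially small additive error. None of these guarantees resolves exponentially small entries in almost-linear time.

\paragraph{Origins of the techniques.}
The $\ell_1$ interior point method is from~\cite{CKL22}. Its use with a potential that only falls as the instance changes is from~\cite{BLS}. The data structure we need is from~\cite{CKL24}, which also contracts edges of large flow in order to maintain strongly connected components. Liu~\cite{Liu} exploits the implicit dual solution of this data structure, as we do. The Shortcut Lemma combines hitting sets with random-walk routing in expanders (compare~\cite{KM}). It is related in spirit to short cycle decompositions~\cite{Chu} and low-step flow emulators~\cite{HHL}.

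\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We view $A$ as a strongly connected digraph with an edge $e=(i,j)$ for each nonzero. We treat $m\ge n$ as an upper bound on the number of edges and assume it is large. Let $(Bu)_e=u_i-u_j$. Then $B^\top f$ is the net outflow of $f$, and $f$ is a \emph{circulation} if $B^\top f=0$. Write $\KL(s\|t)=s\log(s/t)-s+t$. This is at least $(\sqrt s-\sqrt t)^2$, and is $\cO((\sqrt s-\sqrt t)^2)$ when $s=\Theta(t)$.

\paragraph{Cuts and stability.}
The \emph{imbalance} of a nonempty proper vertex set is the absolute logarithm of the ratio between the $\ell_p$ norms of the entries leaving it and entering it. Under $u^*$, all imbalances are zero. For $p<\infty$ this is because the $p$-th powers of the entries form a circulation, and for $p=\infty$ it is the definition of max-balancing. The next lemma also holds for multigraphs.

\begin{lemma}[Stability]\label{lem:stab}
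If all imbalances under $u$ are at most $\eta$, then $\osc(u-u^*)\le n\eta/2$.
\end{lemma}
\begin{proof}
Sort the coordinates of $u-u^*$, and let $S$ be the set of vertices above a gap of size $g$. Passing from $u^*$ to $u$ multiplies the entries leaving $S$ by at least $e^g$, and those entering $S$ by at most $e^{-g}$. Hence $2g\le\eta$.
\end{proof}

\paragraph{Reduction to $p=1$.}
An $\ell_p$-balanced matrix has $\ell_\infty$ imbalances at most $(\log m)/p$. By Lemma~\ref{lem:stab}, the solutions for any two norms with $p\ge p_0:=2n\log m/\eps$ differ by at most $\eps/2$ in oscillation. So we may assume $p\le p_0$. Raising the entries to the power $p$ multiplies $u^*$ by $p$, and $\log\kappa$ by at most $p$. From now on, therefore, $p=1$ and $\sum_{ij}A_{ij}=1$.

Now $u^*$ minimizes $\sum_eA_ee^{(Bu)_e}$, so all balanced entries are at most $1$. Products along cycles are invariant, so all of them are at least $\kappa^{-n}$. In particular $\osc(u^*)\le m^{\cO(1)}$.

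\paragraph{Algorithmic tools.}
We use two results from the literature.

\begin{fact}[Minimum-ratio cycles {\cite[\S3]{CKL24}}]\label{fact:ds}
There are $\gamma=m^{o(1)}$ and a deterministic data structure, the \emph{solver}, with the following properties. It takes parameters $q,\delta\in[m^{-o(1)},1]$. It maintains a multigraph with at most $m^{1+o(1)}$ edges, each with a length $\ell_e\in[m^{-\cO(1)},m^{\cO(1)}]$ and a slope $|s_e|\le m^{\cO(1)}$.
\begin{itemize}[nosep]
\item Edges can be inserted and deleted. A deletion returns the flow added to the edge since its insertion.
\item A \emph{step} either adds a circulation $\Delta$ with $\sum_e\ell_e|\Delta_e|=\delta$ and $s^\top\Delta\le-q\delta$, or fails and certifies that $s^\top\Delta\ge-\gamma q\sum_e\ell_e|\Delta_e|$ for all circulations $\Delta$.
\item After a step it reports a set of edges, including every edge whose added flow exceeds $\delta/\ell_e$ in absolute value. The user then deletes these edges and may reinsert them.
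\end{itemize}
Initialization takes $m^{1+o(1)}$ time. The amortized time and number of reports per operation are $m^{o(1)}$.
\end{fact}

See also the restatement in~\cite[Definition 2.1 and Theorem 4]{Liu}. The interface written there modifies an edge only after it has been reported. The underlying structure of~\cite{CKL24} is fully dynamic, and a report merely reads an edge's flow from dynamic trees, which can be done for any edge. We use it in this form.

\begin{fact}[{\cite{CGL}}]\label{fact:static}
For an undirected multigraph with $k\le m^{\cO(1)}$ edges, each of the following can be done deterministically in $k\,m^{o(1)}$ time.
\begin{enumerate}[label=(\roman*),nosep]
\item Partition the vertices, cutting at most half of the edges, so that every part induces a graph of conductance at least $1/N$, where $N=m^{o(1)}$.
\item Solve a Laplacian system with polynomially bounded weights to inverse polynomial accuracy.
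\end{enumerate}
\end{fact}

\section{Almost-Linear Runtime for Matrix Balancing}

\subsection{The Shortcut Lemma}

In the following lemma, $z$ is a flow that may fail to be conserved. Part (b) turns it into a circulation that avoids a forbidden set $Z$. The change in $\ell_1$ norm does not grow with the lengths of the flow paths. Part (a) returns flow from the added edges to the original ones.

\begin{lemma}[Shortcut Lemma]\label{lem:short}
There is $K=m^{o(1)}$ such that the following holds. Let $H$ be a loopless directed multigraph with $k\le m$ edges, carrying positive integers $z_e\le m^{\cO(1)}$. In $Kk$ operations one can build a multigraph $H^+\supseteq H$, possibly with new vertices, whose edges $\alpha$ have capacities $c_\alpha\ge1$ and spans $h_\alpha\ge1$. On $H$ we have $c_e=z_e$ and $h_e=1$. Moreover $\sum_\alpha h_\alpha\le Kk$, and:
\begin{enumerate}[label=(\alph*)]
\item There is a linear map $\Pi:\R^{H^+}\to\R^H$, equal to the identity on $\R^H$, such that for all $y$,
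\[
\max_e\frac{|(\Pi y)_e|}{c_e}\le K\max_\alpha\frac{|y_\alpha|}{c_\alpha},\qquad
\sum_e\frac{(\Pi y)_e^2}{c_e}\le K\sum_\alpha\frac{h_\alpha y_\alpha^2}{c_\alpha}.
\]
If $y$ is conserved at the new vertices, then $\Pi y$ and $y$ have the same net outflows. Both $\Pi$ and $\Pi^\top$ can be applied in $Kk$ operations.
\item As edges of $H^+$ are added to an initially empty set $Z$, one can maintain, in $Kk$ operations in total, a circulation $d$ on $H^+$ that vanishes on $Z$ and satisfies
\[
|d_\alpha|\le2c_\alpha,\qquad \|d-z\|_1\le K\Big(\|B^\top z\|_1+\sum_{\alpha\in Z}c_\alpha\Big).
\]
Here $z$ is extended by zero outside $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $N\ge\log m$ as in Fact~\ref{fact:static}, and let $Q=\lceil\exp\sqrt{\log m\log N}\rceil$. Then $Q=m^{o(1)}$ and $Q=N^{\omega(1)}$. We build levels $H_0=H,H_1,\dots$ and let $H^+$ be their union. Level $i$ has $k_i$ edges, all of span $Q^i$, and carries an integer flow $0\le z_i\le c$. We start from $z_0=z$.

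\emph{Cutting $z_i$ into pieces.} Grow a path in both directions along edges of positive remaining flow. Stop when it closes a cycle, reaches $Q$ edges (a \emph{long} path), or cannot be extended (a \emph{short} path). Subtract the bottleneck value along that cycle or path, and repeat. This happens at most $k_i$ times. No vertex both ends one short path and starts another, since whichever came first would certify that the vertex has no outflow, or no inflow, left for the second. The greedy hitting set algorithm gives a set $X$ of $\cO(k_i\log m/Q)$ vertices meeting every long path.

Form an auxiliary network on the vertices of $H_i$ and extra nodes $x^-,x^+$ for $x\in X$. A short path from $v$ to $v'$ becomes an arc $v\to v'$. A long one is split at some $x\in X$ into arcs $v\to x^-$ and $x^+\to v'$. Every directed walk in this network has at most three arcs. The net outflows at the ordinary vertices are given by $B^\top z_i$. Decompose this flow into $\cO(k_i)$ source-to-sink paths. Those that start or end at an ordinary vertex have total value at most $\|B^\top z_i\|_1$; call them \emph{loose}.

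Together with the cycles, this writes $z_i=\sum_Pz_P\mathbf 1_P$. The sum is over $\cO(k_i)$ walks, called \emph{pieces}, with integer values $z_P$ and at most $3Q$ edges each. A piece is loose, or closed, or else \emph{anchored}, meaning that it joins two distinct vertices of $X$.

\emph{The next level.} View the anchored pieces as edges on $X$, and group them into classes with $z_P\in[\omega,2\omega)$, where $\omega$ is a power of two. Apply Fact~\ref{fact:static}(i) to each class, and then recursively to the cut edges. This partitions the anchored pieces into expanders, with each vertex in $\cO(\log^2m)$ of them.

Replace each expander by a star with a new center, giving the edge to $v$ capacity $2\omega\deg(v)$. These stars form $H_{i+1}$. For an anchored piece $P$, let $\mathbf 1_P^\star$ be the unit flow from its start to its end through the center. For other pieces let $\mathbf 1_P^\star=0$. Put $z_{i+1}=\sum_Pz_P\mathbf 1^\star_P$, and orient the star edges to make it non-negative. Then
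\[
\|z_{i+1}\|_1\le2\|z_i\|_1,\qquad\|B^\top z_{i+1}\|_1\le3\|B^\top z_i\|_1,\qquad k_{i+1}=\cO(k_i\log^3m/Q).
\]
So there are $J=\cO(\log m/\log Q)$ levels, and $N^{\cO(J)}=m^{o(1)}$. This gives $\sum_iQ^ik_i\le k\,m^{o(1)}$, as well as the construction time.

\emph{Proof of (b).} Call a piece \emph{dead} if it is loose, or if $\mathbf 1_P$ or $\mathbf 1_P^\star$ uses an edge of $Z$. Let $d$ be the sum of $z_P(\mathbf 1_P-\mathbf 1^\star_P)$ over the pieces, at all levels, that are not dead. Each term is a circulation avoiding $Z$. The pieces using an edge $\alpha$ in either way have total value at most $2c_\alpha$, counted with multiplicity. Hence $|d_\alpha|\le2c_\alpha$.

The same sum over all pieces telescopes to $z$. So $\|d-z\|_1$ is at most $3Q+2$ times the total value of the dead pieces, and that value is at most $3^J\|B^\top z\|_1+2\sum_Zc_\alpha$. Each piece dies at most once, at a cost of $\cO(Q)$.

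\emph{Proof of (a).} Consider one star, with flow $y_v$ from $v$ to the center. Let $t_0(v)=y_v/\deg(v)$ minus its degree-weighted mean, and let $t_j$ be the result of $j$ lazy random walk averaging steps in the expander. On a piece from $v$ to $v'$, put the flow $\frac12\sum_{j<N^4}(t_j(v)-t_j(v'))$. Its net outflow is $\deg\cdot(t_0-t_{N^4})$. Route the remainder $\deg\cdot t_{N^4}$ on a spanning tree, and call the total flow $y'$. If $\sum_vy_v=0$, then $y'$ has net outflow $y_v$ at each $v$.

Averaging does not increase the maximum norm or the degree-weighted $\ell_2$ norm. By Cheeger's inequality, $N^4$ steps shrink the latter by a factor $m^{-10}$. Therefore
\[
\max_P\frac{|y'_P|}{z_P}\le\cO(N^4)\max_v\frac{|y_v|}{2\omega\deg(v)},\qquad
\sum_P\frac{(y'_P)^2}{z_P}\le\cO(N^8)\sum_v\frac{y_v^2}{2\omega\deg(v)}.
\]
Do this for all stars of $H_{i+1}$, and let $y''=\sum_Py'_P\mathbf 1_P$, a flow on $H_i$. Since $\sum_Pz_P\mathbf 1_P\le c$, we have $|y''_\alpha|/c_\alpha\le\max_P|y'_P|/z_P$. By Cauchy--Schwarz, $\sum_\alpha(y''_\alpha)^2/c_\alpha\le3Q\sum_P(y'_P)^2/z_P$.

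Let $\Pi$ move flow down in this way, starting from the top level. Each move preserves net outflows when the centers concerned are conserved, and a center of level $i+1$ meets no edge of a lower level. The factors $Q$ are accounted for by the spans, and the other factors multiply to $N^{\cO(J)}$. Finally, $\Pi$ is a composition of sparse maps and tree sums, which gives the time bound for $\Pi$ and $\Pi^\top$.
\end{proof}

\subsection{The algorithm}

Let $F$ be a large absolute constant, and let $U=m^C$ for a constant $C\ge15$ that is large in terms of the exponents in Theorem~\ref{thm:main}. Take $K\ge\log m$ from Lemma~\ref{lem:short}, and set
\[
\rho=K^{-3},\qquad q=\rho/(2\gamma),\qquad\delta=q/K.
\]

\paragraph{State.}
We keep a partition of the vertices into clusters and offsets $v\in\R^n$, initially singletons and $v=0$. The \emph{current graph} has the clusters as its vertices. Each edge $e=(i,j)$ between different clusters is present in two parallel \emph{copies}, both with log-weight $a_e=\log A_{ij}+v_i-v_j$. Let $\varphi^\dagger$ be the minimum of $\sum_{\rm copies}e^{a_e+(Bu)_e}$, attained at $u^\dagger$, and let $x^\dagger=a+Bu^\dagger$. We call $v+u^\dagger$ the \emph{implied solution}, where $u^\dagger$ is constant on each cluster. Up to constants, it equals $u^*$ at the start, and it equals $v$ once a single cluster remains.

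We also keep a clock $\tau$, initially $0$, and a positive flow on every copy. A copy with flow $f$ has cost and length
\[
\chi_e(f,\tau)=f\log f-f-(a_e+\tau)f+\beta(f),\qquad w(f)=\frac1{\sqrt f}+\frac1f+\frac1{Uf^2},
\]
where $\beta(f)=1/(Uf)-\log f$. Primes denote derivatives in the flow. During a phase there are also virtual edges with their own costs. All the flows together always form a circulation.

The potential $\Psi$ is $e^\tau\varphi^\dagger$ plus the sum of all costs. It is used only in the analysis. Put $\nu_e=e^{\tau+x^\dagger_e}$. When there are no virtual edges, conservation gives
\begin{equation}\label{eq:psi}
\Psi=\sum_{\rm copies}\big(\KL(f\|\nu_e)+\beta(f)\big).
\end{equation}
To initialize, fix an in-tree and an out-tree at a common root. Close each copy into a walk through the root along these trees, and send flow $1/U$ on each walk. All flows then lie in $[1/U,5m/U]$, so $\Psi=\cO(m\log m)$.

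To \emph{refresh} an edge is to delete it from the solver, read its flow, and reinsert it with its current length, and with the derivative of its cost as slope. Every reported edge is refreshed at once.

\paragraph{Phases.}
The algorithm repeats the following four steps.
\begin{enumerate}
\item \textbf{Select.} Call an edge \emph{heavy} if the last flow read on one of its copies is at least $4F$, and \emph{light} otherwise. Replace the two flows of each heavy edge by their average $g_e$. If some $g_e\ge U$, contract as in Lemma~\ref{lem:contract}. If one cluster remains, output $v$. Otherwise let $H$ be the set of surviving heavy edges, let $k=|H|$, and let $\tau_0=\tau$.

\item \textbf{Build.} Apply Lemma~\ref{lem:short} to $z_e=\lfloor2g_e\rfloor$, and add all edges of $H^+$ as \emph{virtual} edges with flow $y=0$. In particular, each heavy edge gets a parallel virtual edge, its \emph{twin}. The virtual edge $\alpha$ has cost $\pi_\alpha y_\alpha+R_\alpha y_\alpha^2/2$ and length $w=\sqrt{R_\alpha}$, where
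\[
R_\alpha=24Kh_\alpha/c_\alpha,\qquad\pi=\Pi^\top\big(\chi_e'(g_e,\tau_0)\big)_{e\in H}.
\]
Withdraw one copy of each heavy edge from the solver. This \emph{reserve} copy keeps its cost and its flow, which we denote by $r_e$. The other copy is \emph{active}, has flow $f_e$, and is refreshed.

\item \textbf{Run.} Call solver steps until one fails. If the stopping rule below holds, go to step 4. Otherwise advance the clock until a timer expires (or until $\tau_0+\rho$, if $k\ge1$ and this is sooner), and repeat.

\item \textbf{Close.} Read the flows of all heavy and virtual edges, and remove the virtual edges. Give both copies of each heavy edge the flow $(f_e+r_e+(\Pi y)_e)/2$, and reinsert them in the solver.
\end{enumerate}

\emph{Breaking.} A virtual edge \emph{breaks} when a refresh finds $|y_\alpha|\ge c_\alpha/(480K)$. It then leaves the solver, keeps its flow and cost, and joins the set $Z$ of Lemma~\ref{lem:short}(b). A heavy edge is \emph{broken} if its twin is, and \emph{intact} otherwise.

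\emph{Drift.} While the clock runs, the flow moves along the circulation $e^{\tau-\tau_0}d$. Both copies of an intact edge grow at the rate $e^{\tau-\tau_0}g_e$, which equals $r_e$. Its twin changes at the rate $e^{\tau-\tau_0}(d_e-2g_e)$. Every other virtual edge changes at the rate $e^{\tau-\tau_0}d_\alpha$. Copies of light and broken edges do not drift. The drift is stored in closed form outside the solver. When a break changes the drift of an edge in the solver, that edge is refreshed.

\emph{Timers.} The \emph{displacement} of a heavy edge is $\sqrt{f_e}-\sqrt{r_e}$, and that of a virtual edge is $\sqrt{R_\alpha}\,y_\alpha$. The \emph{speed} $\sigma$ of an edge in the solver is $1/w(f)$ for a copy that does not drift, $1+|\sqrt{f_e}-\sqrt{r_e}|$ for a copy that does, and $\sqrt{R_\alpha}\,|\dot y_\alpha|$ for a virtual edge. Each insertion or refresh sets a timer that refreshes the edge after clock time $\delta/\sigma$. The timers are kept in a priority queue.

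\emph{Stopping.} Let $\Gamma$ be $\delta$ times the number of successful steps in this phase. Let $V$ be the sum of all squared displacements, including those of broken edges. Let $\bar V$ be the same sum computed from the values last read. If $k\ge1$, stop when $\tau=\tau_0+\rho$ or $\Gamma+\bar V\ge\rho k$. If $k=0$, stop when some copy has a last-read flow of at least $4F$.

\subsection{Proof of Theorem~\ref{thm:main}}

We first check that the solver's lengths and slopes stay accurate.

\begin{lemma}[Tracking]\label{lem:track}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Between refreshes of an edge, its length changes by a factor $1+\cO(\delta)$, the derivative of its cost by $\cO(\delta)w$, its displacement by $\cO(\delta)$, and its speed by a constant factor. Flows on copies stay positive.
\item Each successful step lowers $\Psi$ by at least $q\delta/2$.
\item While the clock runs, there is a vector $u$ with the following properties. For each edge let $\xi$ be the derivative of its cost minus $(Bu)_e$, and for real edges let $\mu_e=e^{\tau+a_e+(Bu)_e}$. Every edge in the solver has $|\xi|\le\rho w$. Every copy in the solver has
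\begin{equation}\label{eq:mu}
\log(\mu_e/f)=\beta'(f)-\xi\le\rho/\sqrt f-1/(2f)\le\rho^2.
\end{equation}
Every intact edge has $f_e/r_e,\ \mu_e/r_e\in[\frac12,2]$ and $(\sqrt{f_e}-\sqrt{\mu_e})^2=\cO(\rho^2+1/F)$, with an absolute implied constant.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on time. Parts (ii) and (iii) use (i) up to the present moment, and (i) uses (iii) at earlier clock times.

(i) Every cost $\psi$ satisfies $0\le\psi''\le w^2$, and $1/w$ is $1$-Lipschitz. For copies, also $1/w\le\min\{f,\sqrt f\}$. So changing a flow by $\cO(\delta)/w$ has only the stated effects. This covers the flow added by the solver since the last refresh, which is at most $2\delta/\ell_e$ in absolute value.

With that amount subtracted, only the clock acts. For a copy that does not drift, $\psi'$ changes at the rate $1=\sigma w$ and nothing else changes. For a virtual edge, $\psi'$ changes at the rate $\sigma w$ and the displacement at the rate $\sigma$. For a drifting copy, (iii) gives $f=\Theta(r)$. Thus $\psi'$ changes at the rate $r/f-1+r\beta''(f)=\cO(\sigma w)$, while $\log w$ and the displacement change at the rate $\cO(\sigma)$. The timer lasts only $\delta/\sigma$, so (i) follows. In particular, every virtual edge always satisfies
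\begin{equation}\label{eq:ybound}
|y_\alpha|\le c_\alpha/(480K)+\cO(\delta)/\sqrt{R_\alpha}\le c_\alpha/(240K).
\end{equation}

(ii) By (i), the change in $\Psi$ is at most $-q\delta+\cO(\delta^2)$.

(iii) The last step failed. By linear programming duality, there is $u$ with $|s_e-(Bu)_e|\le\rho\ell_e/2$ for all edges in the solver. Then (i) gives $|\xi|\le\rho w$, and \eqref{eq:mu} follows from the definitions.

By (i), every heavy edge has $g_e\ge F$. The twin $\alpha$ of an intact edge has $\pi_\alpha=\chi_e'(g_e,\tau_0)$, so its value of $\xi$ is $\log(r_e/\mu_e)+\beta'(g_e)+R_\alpha y_\alpha$. By \eqref{eq:ybound},
\[
|\log(r_e/\mu_e)|\le\rho\sqrt{24K}+2/F+1/10\le1/5.
\]
Now \eqref{eq:mu} gives $f_e\ge F/2$. Hence $|\log(\mu_e/f_e)|\le2/f_e+3\rho/\sqrt{f_e}$, which implies the remaining claims.
\end{proof}

We record three consequences. Light copies start a phase with flow at most $5F$, and if $k=0$ they satisfy this bound whenever the clock runs. Next, $|\sqrt V-\sqrt{\bar V}|=\cO(\delta\sqrt{Kk})$. Finally, a broken virtual edge has $R_\alpha y_\alpha^2\ge c_\alpha/(10^4K)$, so
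\begin{equation}\label{eq:broken}
\textstyle\sum_{\alpha\in Z}c_\alpha\le10^4KV.
\end{equation}

The next lemma shows that running the clock lowers the potential fast enough to pay for the timers. Define
\[
W=k+\sum_{\text{light copies}}\min\{f,1\}.
\]

\begin{lemma}[Descent Lemma]\label{lem:descent}
While the clock runs, $d\Psi/d\tau\le-W/4$, and the speeds sum to $\cO(K^2W)$.
\end{lemma}

\begin{proof}
Take $u$ from Lemma~\ref{lem:track}(iii). The drift is a circulation, so it is orthogonal to $Bu$. Also $e^\tau\varphi^\dagger\le\sum_{\rm copies}\mu_e$, because $\varphi^\dagger$ is a minimum. Therefore
\begin{equation}\label{eq:rate}
\frac{d\Psi}{d\tau}\le\sum_{\rm copies}\big(\mu_e-f+\xi\dot f\big)+\sum_\alpha\xi_\alpha\dot y_\alpha .
\end{equation}
The first sum includes the reserve copies. If $k\ge1$, then the stopping rule and \eqref{eq:broken} give
\begin{equation}\label{eq:small}
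\Gamma+V=\cO(\rho k),\qquad\textstyle\sum_Zc_\alpha=\cO(k/K^2).
\end{equation}
We bound the terms of \eqref{eq:rate} by type.

\emph{Light copies.} If $\sqrt f\le1/(4\rho)$, then \eqref{eq:mu} gives
\[
\mu_e-f\le-f(1-e^{-1/(2f)})\le-\tfrac13\min\{f,1\}.
\]
When $k=0$, all flows are at most $5F$ and $\sigma=\cO(\min\{f,1\})$, so the lemma is proved. Assume now that $k\ge1$.

Let $\Gamma_e=\int w\,|df|$ be the movement of the copy in this phase. These movements sum to at most $2\Gamma$. Since the phase began, $\sqrt f$ has changed by at most $\Gamma_e/2$, and $\min\{f,1\}$ by at most $\Gamma_e$. So if $\sqrt f>1/(4\rho)$, then $\sqrt f\le\Gamma_e$, while \eqref{eq:mu} gives $\mu_e-f\le2\rho\sqrt f$. In both cases the term is at most $-\frac13\min\{f,1\}+\Gamma_e$, and $\sigma=\cO(\min\{f,1\}+\Gamma_e)$.

\emph{Intact edges.} Put $V_e=(\sqrt{f_e}-\sqrt{r_e})^2$. Both copies drift at the rate $r_e$. For a copy with flow $f$, we have $\xi=\log(f/\mu_e)+\beta'(f)$ and $f\beta'(f)\le-1$. So the two terms sum to at most
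\[
-2+\KL(r_e\|\mu_e)+\KL(f_e\|\mu_e)+\rho\,w(f_e)|r_e-f_e|.
\]
By Lemma~\ref{lem:track}(iii), this is at most $-2+\cO(\rho^2+1/F+V_e)\le-1+\cO(V_e)$. Also $\sigma\le2+V_e$.

\emph{Broken heavy edges.} There is no drift, and $\mu_e\le2f_e$. So the two terms sum to at most $3f_e-r_e\le6V_e+5r_e$. This is at most $-1+\cO(V_e+c_\alpha)$, where $\alpha\in Z$ is the twin. Likewise $\sigma\le\sqrt{f_e}=\cO(V_e+c_\alpha)$.

\emph{Virtual edges.} The flow was a circulation when the phase began. So $\|B^\top z\|_1$ is at most $2k$ plus twice the total flow on light copies at that time. This is $\cO(W+\Gamma)=\cO(W)$. By Lemma~\ref{lem:short}(b) and \eqref{eq:small}, we have $\sum_\alpha|\dot y_\alpha|=\cO(KW)$ and $|\dot y_\alpha|=\cO(c_\alpha)$. Hence
\[
\sum_\alpha\sqrt{R_\alpha}\,|\dot y_\alpha|\le\sum_\alpha|\dot y_\alpha|+\sum_\alpha R_\alpha|\dot y_\alpha|
=\cO\Big(KW+K\sum_\alpha h_\alpha\Big)=\cO(K^2W).
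\]
Only virtual edges that are still in the solver drift. So the last sum in \eqref{eq:rate} is $\cO(\rho K^2W)=\cO(W/K)$.

Adding these bounds and using \eqref{eq:small} gives $d\Psi/d\tau\le-W/3+\cO(W/K)$, as well as the bound on the speeds.
\end{proof}

Next we show that the progress made with virtual edges survives their removal. In fact, displacement turns into further progress.

\begin{lemma}[Closing Lemma]\label{lem:close}
Applying step 4 at any moment of a phase, at clock time $\tau_0+t$, gives a positive circulation on the current graph and changes $\Psi$ by at most $-V/5+t^2k$.
\end{lemma}

\begin{proof}
Assume $k\ge1$, so that $t\le\rho$, and let $\lambda=\Pi y$. By Lemma~\ref{lem:short}(a) and \eqref{eq:ybound}, the new flow is a circulation and $|\lambda_e|\le g_e/2$. It is positive because $r_e\ge g_e$.

Fix a heavy edge and drop the subscripts. By Pinsker's inequality and the convexity of $\beta$,
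\[
\chi(f)+\chi(r+\lambda)-2\chi\Big(\frac{f+r+\lambda}2\Big)\ge\frac12\big(\sqrt f-\sqrt{r+\lambda}\big)^2\ge\frac14\big(\sqrt f-\sqrt r\big)^2-\frac{\lambda^2}{2g}.
\]
Let $\zeta=|\chi'(r,\tau)-\chi'(g,\tau_0)|$. Since $\chi''\le3/g$ on $[g/2,\infty)$,
\[
\chi(r+\lambda)-\chi(r)\le\chi'(g,\tau_0)\lambda+\zeta|\lambda|+\frac{3\lambda^2}{2g}\le\chi'(g,\tau_0)\lambda+\frac{\zeta^2g}4+\frac{5\lambda^2}{2g}.
\]
The terms $\chi'(g,\tau_0)\lambda$ sum to $\pi^\top y$, which cancels the linear part of the removed virtual costs. Moreover $z_e\le2g_e$, so Lemma~\ref{lem:short}(a) gives $\sum_e3\lambda_e^2/g_e\le\frac14\sum_\alpha R_\alpha y_\alpha^2$. The change in $\Psi$ is therefore at most $-V/4+\sum_e\zeta_e^2g_e/4$.

An intact edge has $r=e^tg$, so $\zeta=|\beta'(r)-\beta'(g)|\le6t/g$. A broken edge has $g\le r\le e^tg$, so $\zeta\le t+6t/g$. By \eqref{eq:broken},
\[
\sum_e\zeta_e^2g_e/4\le t^2k+10^4Kt^2V/2\le t^2k+V/20.\qedhere
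\]
\end{proof}

It remains to describe contraction. A flow $g$ reveals the corresponding entry only to accuracy about $g^{-1/2}$. Fixing the entry at that accuracy could raise $\Psi$ too much, so we first sharpen the estimate with one Laplacian solve.

\begin{lemma}[Contraction Lemma]\label{lem:contract}
Suppose that in step 1, after averaging, all $\nu_e\le3U$ and $\sum_{\rm copies}\KL(f\|\nu_e)\le m^2$. With one Laplacian solve on the heavy edges, one can contract all edges with $g_e\ge U$ so that:
\begin{enumerate}[label=(\roman*),nosep]
\item the implied solution changes by at most $4m^5/U$ in oscillation;
\item $\Psi$ rises by at most $1$, plus $\cO(\log m)$ for each edge that leaves the current graph.
\end{enumerate}
\end{lemma}

\begin{proof}
Minimize $\sum_{e\text{ heavy}}g_e(\log g_e-\tau-a_e-(Bu)_e)^2$ over $u$, and put $\hat x=a+Bu$ on the heavy edges. Consider two flows on these edges:
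\[
g\cdot(\hat x-x^\dagger)\qquad\text{and}\qquad g\log(g/\nu)=g-\nu+\KL(g\|\nu).
\]
By the normal equations, they have the same net outflows. Both $f$ and $\nu$ are circulations on the current graph, and $\nu\le2f+2\KL(f\|\nu)$. So these net outflows have $\ell_1$ norm at most $\sum_{\text{light copies}}(f+\nu)+2m^2=\cO(m^2)$.

The first flow is induced by vertex potentials, so it is acyclic, and it therefore carries $\cO(m^2)$ on every edge. Allowing for the error of the Laplacian solver, we conclude that $|\hat x_e-x_e^\dagger|\le\eta:=m^3/U$ whenever $g_e\ge U$.

Take a spanning forest of the edges with $g_e\ge U$. For each of its edges in turn, shift $v$ on one of the two clusters so that $a_e=\hat x_e$, and merge them. Then delete all loops. The remaining flow is still a circulation.

Some change $t$ to the old implied solution, constant on the old clusters and with $\|t\|_\infty\le n\eta$, gives every forest edge the log-entry $\hat x_e$. The result is a scaling of the new current graph with imbalances at most $4n\eta$. By Lemma~\ref{lem:stab}, the implied solution changes by at most $2n\eta+2n^2\eta\le4m^5/U$. This proves (i).

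Each deleted term of \eqref{eq:psi} is at least $-\cO(\log m)$, since $f=\cO(U)$. Each surviving $\nu_e$ is multiplied by some $e^s$ with $|s|\le4m^5/U$. This raises the corresponding term by at most
\[
|f-\nu_e||s|+\nu_es^2=\cO\big(m^6/\sqrt U+m^{10}/U\big).
\]
Since $U\ge m^{15}$, these increases sum to at most $1$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Progress in a phase.} A phase of duration $t$ has $t^2k\le\rho\int W\,d\tau$. By Lemmas~\ref{lem:track}--\ref{lem:close}, steps 2--4 therefore lower $\Psi$ by at least
\begin{equation}\label{eq:drop}
\frac15\int W\,d\tau+\frac{q\Gamma}2+\frac V5 .
\end{equation}
The same holds for a phase closed at any intermediate moment. If $k\ge1$, then the stopping rule gives $\int W\,d\tau\ge\rho k$ or $\Gamma+V=\Omega(\rho k)$. In either case \eqref{eq:drop} is $\Omega(q\rho k)$. The averaging in step 1 does not raise $\Psi$, by convexity.

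\textbf{Invariants.} We claim that always $\nu_e\le3U$, and that between phases $\sum\KL(f\|\nu_e)=\cO(m\log m)$ and $|\Psi|=\cO(m\log m)$. Suppose the claim has held so far. Then Lemma~\ref{lem:contract} applied to every contraction, so contractions have raised $\Psi$ by $\cO(m\log m)$ in total. Hence $\Psi\le\cO(m\log m)$. When $\nu\le3U$, every $f>0$ satisfies $\frac12\KL(f\|\nu)+\beta(f)\ge-\cO(\log m)$. By \eqref{eq:psi}, this gives the bounds on $\sum\KL$ and $|\Psi|$.

After step 1 all flows are below $U$, so the bound on $\sum\KL$ gives $\nu_e\le2U$. If $k\ge1$, the phase multiplies $\nu$ by at most $e^\rho$. If $k=0$, then \eqref{eq:psi} holds throughout the phase, and the clock runs only while all flows are at most $5F$. By continuity, $\nu_e=\cO(m\log m)$ at those times. This proves the claim. It follows that the quantities \eqref{eq:drop} sum to $\cO(m\log m)$ over the whole run.

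\textbf{Accuracy.} There are fewer than $n$ rounds of contraction. So the implied solution always lies within $4m^6/U\le\eps$ of $u^*$ in oscillation. In particular, the output is correct.

\textbf{Ranges.} When merging two clusters, we shift the one of smaller total degree in $A$. Every cluster then contains a vertex with $v_i=0$, so $v$, $a$ and $x^\dagger$ are polynomially bounded. Since $\nu_e\le3U$, so is $\tau$.

During a phase, \eqref{eq:psi} acquires the extra terms $(\pi_\alpha-(Bu^\dagger)_\alpha)y_\alpha+R_\alpha y_\alpha^2/2$. Here we normalize $u^\dagger$ to vanish at some cluster, and set it to zero at the new vertices. By \eqref{eq:ybound}, these terms are polynomially bounded. Hence every copy has $\KL(f\|\nu_e)+\beta(f)\le m^{\cO(1)}$, which confines its flow to $[m^{-\cO(1)},m^{\cO(1)}]$. All lengths, slopes and weights are thus in the ranges required by Facts~\ref{fact:ds} and~\ref{fact:static}.

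\textbf{Runtime.} Shifting a cluster requires refreshing the edges incident to it. Each edge is involved $\cO(\log m)$ times, because the total degree of the shifted cluster at least doubles. The rest of step 1 costs $m^{o(1)}$ per heavy edge, and each such edge is either deleted or counted in $k$. Building, breaking, maintaining $d$, and closing cost $k\,m^{o(1)}$ per phase.

A phase has $\Gamma/\delta$ successful steps. By Lemmas~\ref{lem:track}(i) and~\ref{lem:descent}, the total number of timer expirations is $\cO(\delta^{-1}K^2\int W\,d\tau)$. Each failed step is followed by a timer expiration, by the clock reaching $\tau_0+\rho$, or by the end of the phase. A phase with $k=0$ is followed by one that deletes an edge or has $k\ge1$.

Altogether, the work is $m^{1+o(1)}$ plus $m^{o(1)}$ times the sum of the quantities \eqref{eq:drop}. This is $m^{1+o(1)}$. In particular, the algorithm terminates.
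\end{proof}

\subsection{Discussion and extensions}

Because Theorem~\ref{thm:main} controls the scaling itself, it meets the usual termination criteria simultaneously. It also controls the quantities that matter downstream. For a real or complex matrix, we apply it to the absolute values of the off-diagonal entries.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, one can compute in $m^{1+o(1)}$ operations a scaling $M=DAD^{-1}$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item every vertex set, and in particular every row/column pair, has $\ell_p$ imbalance at most $2\eps$;
\item the condition number of every simple eigenvalue of $M$ is within a factor $e^{\pm\eps}$ of its value for the exactly balanced matrix $M^*$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $M=EM^*E^{-1}$ for a positive diagonal matrix $E$ with $\|E\|_2\|E^{-1}\|_2\le e^\eps$.
\end{proof}

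Part (i) gives the strict balancing of~\cite{ORY} in almost-linear time, even at inverse polynomial accuracy.

Two limitations should be noted. We count real operations and have not analyzed bit complexity. Also, the factor $m^{o(1)}$, which comes from the cited tools and from Lemma~\ref{lem:short}, is far too large for practical use. The result concerns the complexity of the balancing problem, whereas~\cite{CAD} explains the speed of the algorithm that is actually deployed.

\section{Conclusion}

When $\log\kappa$ and $1/\eps$ are polynomially bounded, the balancing of an irreducible matrix in any $\ell_p$ norm can be computed to entrywise relative error $\eps$ in $m^{1+o(1)}$ real operations. Resolving all the scales of the balanced matrix is thus almost as cheap as resolving the largest one. It remains open whether the overhead can be made polylogarithmic, and whether a method as simple as Osborne's can achieve the same guarantee.

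\end{document}
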